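\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Act}{\mathbb U}
\newcommand{\bS}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\fL}{\mathfrak L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

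\begin{document}

\title[Euler--Maruyama policies for degenerate diffusions]{On the Near Optimality of Euler--Maruyama Policies for Degenerate Regime-Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon control of regime-switching diffusions with bounded Lipschitz data, controlled drift and switching rates, and a smooth uncontrolled diffusion coefficient that may be degenerate. We ask whether a policy computed from the Euler--Maruyama model, or from a sufficiently fine quantization of it, is near optimal when it is evaluated at the sampled state of the diffusion. The values always converge, but the answer is negative in general and depends on the geometry of the noise. If the noise fields are tangent to a hypersurface that bends along them, there is a smooth problem with three actions in which every such policy loses a fixed amount from some initial state as the step $h$ tends to zero. With one driving Wiener process, near optimality holds for all data if and only if the integral curves of the noise field are straight in every regime. We prove the corresponding criterion for analytic noise in the plane and, for $C^2$ data, for noise whose Lie algebra has constant rank and is spanned by the fields and their first brackets. Finally, for $C^2$ data and noise of any geometry, adding a small autoregressive signal to the measured state reduces the loss of the unchanged Euler-optimal policy to $O(h^{1/4})$.
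\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuous-time stochastic control problem is usually solved by replacing it with a Markov decision process. Time is discretized by the Euler--Maruyama scheme, the state is quantized, and dynamic programming produces a table of actions. The controller then consults this table with the measured state of the true system. The procedure is justified only if the cost incurred in this way approaches the optimal cost.

Many models have fewer noise sources than state variables, or regimes in which part of the state moves deterministically. We show that for such models the procedure can fail, even with smooth data. We identify the geometric cause of the failure and give a remedy that does not require solving a new model.

\medskip\noindent
\textbf{Background and related work.}
Convergence of values is well understood without ellipticity, through weak convergence \cite{KD} and through error estimates \cite{Kr99,Kr00,JPR}. Finite models of Markov decision processes are treated in \cite{SYL}. Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} analyze neural feedback for degenerate diffusions, with the feedback acting on the time-discrete dynamics.

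Less is known about the performance of a computed policy in the diffusion itself. Bayraktar and Kara \cite{BK} and Pradhan and Y\"uksel \cite{PY} prove near optimality for nondegenerate diffusions. Their discrete model uses the exact transition law over one step, which is rarely available in closed form. Pradhan and Rathia \cite{PR} use the Euler--Maruyama kernel and its quantizations for regime-switching diffusions. They state near optimality of the resulting policies under a standing nondegeneracy assumption \cite[Theorems 6.4 and 6.8]{PR}, and they list the degenerate case as open. That question is our starting point.

Strong error estimates do not answer it. They compare the scheme and the diffusion under one action process, whereas a discontinuous policy chooses different actions at nearby states. In deterministic control such difficulties motivate control with a guide \cite{KS} and patchy or smoothed feedback \cite{BP,KV}. The obstruction found here is of another kind, since it disappears when the noise is zero or additive.

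\medskip\noindent
\textbf{Objective of the paper.}
We determine, for several broad classes of noise, exactly when Euler--Maruyama policies are near optimal for the finite-horizon cost. We also show how to implement them when they are not.

The mechanism of failure is simple. Suppose that the noise moves the state along a curved hypersurface. An Euler step follows the tangent plane, and so it leaves the hypersurface by a random amount of order $h$. Suppose also that it pays to move away on either side. The discrete controller then prefers to wait until this spurious noise has chosen a side. In the true system that never happens, and the controller keeps waiting.

\medskip\noindent
\textbf{Main contributions.}
The diffusion coefficient is smooth and uncontrolled throughout. The other data are bounded and Lipschitz, and may depend on time.
\begin{itemize}
\item \textbf{Failure for curved noise.}
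Suppose the noise fields are tangent to a hypersurface whose second fundamental form does not vanish on them. Then there is a smooth problem in which all optimal policies of the Euler--Maruyama model, and of its sufficiently fine quantizations, lose a fixed amount from some initial state (Theorem~\ref{T-fail}). An explicit two-regime model with unbounded coefficients fails from an open set of initial states (Example~\ref{Ex}).

\item \textbf{A necessary and sufficient condition.}
Call the noise flat if every $(\sigma_\alpha\cdot\nabla)\sigma_\beta$ lies pointwise in the Lie algebra generated by the noise fields $\sigma_\alpha$. Flatness is equivalent to near optimality for all data when there is one Wiener process, and when the noise is analytic and planar. For $C^2$ data the equivalence also holds when the Lie algebra has constant rank and first brackets suffice to span it (Theorem~\ref{T-crit}). The last case uses differentiability of the value function along first brackets (Theorem~\ref{T-reg}). Differentiability along the fields themselves was proved for stationary equations by Federico, Ferrari and Rosestolato \cite{FFR}.

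\item \textbf{A remedy for every noise.}
For $C^2$ data, an Euler-optimal policy loses only $O(h^{1/4})$ if an independent autoregressive signal of size $\sqrt h$ is added to its input (Theorem~\ref{T-dither}). A small signal of the same kind makes any policies near optimal that converge in the Borkar topology to a minimizer of the Hamiltonian (Theorem~\ref{T-Borkar}).
\end{itemize}
The criterion is not complete for every smooth noise. The remaining cases are described in Section~\ref{S-concl}.

\medskip\noindent
\textbf{Organization of the paper.}
Section~\ref{S-model} describes the problem and Section~\ref{S-est} collects estimates for the discrete model. Section~\ref{S-fail} treats curved noise. Section~\ref{S-flat} treats flat noise and proves the criterion. Section~\ref{S-dither} presents the remedy. An occupation time lemma is proved in the Appendix.

\section{Description of the problem}\label{S-model}

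Let $\Act$ be a compact metric space, $\bS=\{1,\dots,N\}$ and $T>0$. The state $(X_t,S_t)\in\Rd\times\bS$ satisfies
\begin{equation}\label{E-sde}
\begin{aligned}
dX_t&=b(t,X_t,S_t,U_t)\,dt+\sum_{\alpha=1}^n\sigma_\alpha(X_t,S_t)\,dW^\alpha_t,\\
dS_t&=\sum_{j\ne S_{t-}}(j-S_{t-})\,\mathcal P\bigl(dt,\Delta_{S_{t-}j}(t,X_t,U_t)\bigr).
\end{aligned}
\end{equation}
Here $W$ is an $n$-dimensional Wiener process and $\mathcal P$ is a Poisson random measure with Lebesgue intensity, both relative to a filtration $(\mathfrak F_t)$. The sets $\Delta_{ij}(t,x,\zeta)$, $i\neq j$, are disjoint intervals with fixed left endpoints, contained in a bounded interval $I$. Their lengths are the switching rates $m_{ij}(t,x,\zeta)$, and $m_{ii}=-\sum_{j\ne i}m_{ij}$. An admissible control is a predictable $\Act$-valued process on any such filtered space. We write $\sigma=[\sigma_1,\dots,\sigma_n]$.

\subsection{Assumptions}
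Let $c(t,x,i,\zeta)$ and $c_T(x,i)$ be the running and terminal costs. We call $(\Act,b,m,c,c_T)$ the \emph{data}. Condition (A1) is assumed throughout, except in Example~\ref{Ex}.
\begin{itemize}
\item[(A1)] \emph{Lipschitz data.} Each $\sigma(\cdot,i)$ is $C^\infty$ and is bounded together with its first and second derivatives. The functions $b,m_{ij},c,c_T$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $\zeta$.
\item[(A2)] \emph{$C^2$ data.} In addition, $b,m_{ij},c,c_T$ are $C^2$ in $x$ with bounded second derivatives.
\end{itemize}

\subsection{Cost criterion and the approximating model}
For the system started from $(x,i)$ at time $t$, set
\[
\cJ_T^U(t,x,i)=\E\Bigl[\int_t^Tc(s,X_s,S_s,U_s)\,ds+c_T(X_T,S_T)\Bigr],\qquad V=\inf_U\cJ_T^U .
\]
Let $h=T/K\le1$ be small enough that $1+hm_{ii}\ge0$, and put $t_k=kh$. The Euler--Maruyama model has the one-step operators
\[
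\cT_k^\zeta f(x,i)=hc(t_k,x,i,\zeta)+\sum_{j}\bigl(\delta_{ij}+hm_{ij}(t_k,x,\zeta)\bigr)\,
\E f\bigl(x+hb(t_k,x,i,\zeta)+\sigma(x,i)W_h,\,j\bigr).
\]
Its values are $V_K^h=c_T$ and $V_k^h=\min_\zeta\cT_k^\zeta V_{k+1}^h$. The \emph{residual} of an action is
\[
r_k^h(x,i,\zeta)=h^{-1}\bigl(\cT_k^\zeta V^h_{k+1}-V_k^h\bigr)(x,i)\ge0 .
\]
A policy $v^h$ is a sequence of Borel maps $v_k^h\colon\Rd\times\bS\to\Act$. We abbreviate $r_k^h(x,i)=r_k^h(x,i,v_k^h(x,i))$.

\begin{definition}
A policy is \emph{Euler-optimal} if all its residuals vanish. A family $(v^h)$ is an \emph{Euler family} if $\max_{k,i}r_k^h(\cdot,i)\to0$ uniformly on compact sets as $h\to0$.
\end{definition}

\begin{remark}
Euler-optimal policies exist by measurable selection. Euler families also include finite-state policies. Fix $h$ and quantize the state as in \cite[Section 6.2]{PR} or \cite{SYL}. By Lemma~\ref{L-reg} and backward induction, the action-value functions of the finite models converge locally uniformly to $\cT_k^\zeta V_{k+1}^h$ as the grid is refined and enlarged. Their optimal policies therefore form an Euler family whenever the grid is sufficiently fine and large for each $h$.
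\end{remark}

\subsection{Geometry of the noise}
In regime $i$ put $M_{\alpha\beta}=(\sigma_\alpha\cdot\nabla)\sigma_\beta$, so that $[\sigma_\alpha,\sigma_\beta]=M_{\alpha\beta}-M_{\beta\alpha}$. Define three nested subspaces of $\Rd$:
\begin{itemize}
\item $\fL_1(x,i)$ is spanned by the vectors $\sigma_\alpha(x,i)$;
\item $\fL_2(x,i)$ is spanned by these and their first brackets at $x$;
\item $\fL_\infty(x,i)$ is spanned by these and all iterated brackets at $x$.
\end{itemize}

\begin{definition}
The noise is \emph{flat} if $M_{\alpha\beta}(x,i)\in\fL_\infty(x,i)$ for all $\alpha,\beta,x,i$. A set is \emph{thin} in regime $i$ if it is covered by countably many sets $\{f=0,\ \sigma(\cdot,i)\tr\nabla f\ne0\}$ with $f\in C^2(\Rd)$.
\end{definition}

Additive noise and nondegenerate noise are flat. For $n=1$, flatness says that each integral curve of $\sigma(\cdot,i)$ lies on a straight line. A field that locally equals the rotation $(-x_2,x_1)$ is not flat. Neither is one that locally equals $(a_1x_1,a_2x_2)$ with $a_1a_2(a_1-a_2)\ne0$, as for two assets driven by a common factor.

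\subsection{A topology on control policies}
Relaxed Markov policies $v_q\colon[0,T]\times\Rd\times\bS\to\mathcal P(\Act)$ converge to $v$ in the Borkar topology \cite{Bor,PY2} if
\[
\iint f(t,x)\int_\Act g(t,x,\zeta)\,(v_q-v)(t,x,i)(d\zeta)\,dx\,dt\to0
\]
for all $i$, all $f\in L^1\cap L^2$ and all bounded continuous $g$. We regard $v^h$ as equal to $v_k^h$ on $[t_k,t_{k+1})$.

\subsection{Problem studied}
Apply $v^h$ to \eqref{E-sde} by holding the action $v_k^h(X_{t_k},S_{t_k})$ on $(t_k,t_{k+1}]$. Its \emph{loss} is
\[
\cE(v^h;x,i)=\cJ_T^{v^h}(0,x,i)-V(0,x,i)\ge0 .
\]
A family is \emph{asymptotically optimal} if its loss tends to zero uniformly on compact sets. We ask when Euler families have this property.

\subsection*{Notation}
Constants $C$ depend only on $\sigma$, the data and $T$, unless stated otherwise. Conditional expectation given $\mathfrak F_{t_k}$ is written $\E_k$. In one-step formulas, Wiener processes are restarted at $t_k$. The Milstein term \cite{KP} is
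\[
R_s(x,i)=\sum_{\alpha,\beta}M_{\alpha\beta}(x,i)\int_0^sW^\alpha_u\,dW^\beta_u .
\]
It is centered and has $L^2$ norm at most $Cs$.

If $f-\Lambda|\cdot|^2$ is concave, $\partial^+f$ denotes the superdifferential of $f$. We use three standard facts \cite{CS}.
\begin{itemize}
\item If $p\in\partial^+f(x)$, then $f(y)\le f(x)+p\cdot(y-x)+\Lambda|y-x|^2$.
\item The one-sided derivative of $f$ at $x$ along $Y$ is $\min\{p\cdot Y:p\in\partial^+f(x)\}$.
\item If $f_q\to f$ locally uniformly with a common $\Lambda$, and $x_q\to x$, then limits of elements of $\partial^+f_q(x_q)$ belong to $\partial^+f(x)$.
\end{itemize}

\section{Estimates for the Euler--Maruyama model}\label{S-est}

The results of this section are of a familiar type. We prove them because our switching rates depend on the action.

\begin{lemma}\label{L-reg}
The functions $V_k^h$ are bounded and Lipschitz in $x$, and the residuals are bounded, uniformly in $h$ and $k$. Under \textup{(A2)} there is a constant $\Lambda$ such that every $V_k^h(\cdot,i)-\Lambda|\cdot|^2$ is concave, and $\|V_k^h-V_{k+1}^h\|_\infty\le Ch$.
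\end{lemma}

\begin{proof}
Fix $k,i,\zeta$ and let $F(x)=x+hb(t_k,x,i,\zeta)+\sigma(x,i)W_h$. Since $W_h$ is centered,
\[
\E|F(x)-F(y)|^q\le(1+Ch)|x-y|^q,\qquad q=2,4 .
\]
The values are clearly bounded, so their Lipschitz constants satisfy $L_k\le(1+Ch)L_{k+1}+Ch$. A change of action then changes $\cT_k^\zeta V^h_{k+1}$ by $O(h)$, which bounds the residuals.

Assume (A2). Following \cite{IL}, put $\omega(x,y,z)=(|x+y-2z|^2+|x-z|^4+|y-z|^4)^{1/2}$. A function $g$ with bounded first and second derivatives satisfies $|g(x)+g(y)-2g(z)|\le C\omega$. Applying this to $b$ and $\sigma$ gives
\[
\E\,\omega(F(x),F(y),F(z))^2\le(1+Ch)\,\omega(x,y,z)^2 .
\]
Suppose that $V^h_{k+1}(x,j)+V^h_{k+1}(y,j)-2V^h_{k+1}(z,j)\le\Lambda_{k+1}\omega$ for all $j$. Use at $x,y,z$ an action that is optimal at $(z,i)$. Replacing the weights $\delta_{ij}+hm_{ij}$ at $x$ and $y$ by those at $z$ changes the three-point expression by at most $Ch\omega$. Hence $\Lambda_k\le(1+Ch)\Lambda_{k+1}+Ch$, and the choice $x+y=2z$ gives the concavity.

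Finally, $\|V^h_{K-1}-c_T\|_\infty\le Ch$. The operators $\cT_k^\zeta$ are nonexpansive, and $\cT_k^\zeta f-\cT_{k+1}^\zeta f=O(h^2)$ for bounded Lipschitz $f$. The last assertion follows by induction.
\end{proof}

Put $\cG_k^\zeta f(x,i)=c(t_k,x,i,\zeta)+\sum_jm_{ij}(t_k,x,\zeta)f(x,j)$.

\begin{lemma}\label{L-step}
Let $f$ be bounded and Lipschitz. Then
\begin{equation}\label{E-euler}
\cT_k^\zeta f(x,i)=h\cG_k^\zeta f(x,i)+\E f\bigl(x+hb(t_k,x,i,\zeta)+\sigma(x,i)W_h,\,i\bigr)+O(h^{3/2}).
\end{equation}
For an admissible control $U$, write $(x,i)=(X_{t_k},S_{t_k})$ and
\[
\hat X=x+\int_{t_k}^{t_{k+1}}b(t_k,x,i,U_s)\,ds+\sigma(x,i)W_h+R_h(x,i).
\]
Then
\begin{equation}\label{E-true}
\E_k\Bigl[\int_{t_k}^{t_{k+1}}c\,ds+f(X_{t_{k+1}},S_{t_{k+1}})\Bigr]
=\E_k\Bigl[\int_{t_k}^{t_{k+1}}\cG_k^{U_s}f(x,i)\,ds+f(\hat X,i)\Bigr]+O(h^{3/2}).
\end{equation}
The error constants depend on $f$ only through its supremum and Lipschitz norms.
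\end{lemma}

\begin{proof}
Formula \eqref{E-euler} is immediate. Let $\mathsf N$ count the atoms of $\mathcal P$ in $(t_k,t_{k+1}]\times I$. On $\{\mathsf N=0\}$, the process $X$ solves the equation with the regime frozen at $i$. By the It\^o--Taylor expansion, that solution is within $O(h^{3/2})$ of $\hat X$ in $L^2$ at time $t_{k+1}$.

It\^o's product rule gives $\E_k[|X_{t_{k+1}}-x|^2\mathsf N]\le Ch^2$, and the same bound holds for $\hat X$. By the Cauchy--Schwarz inequality, both displacements have mean $O(h^{3/2})$ on $\{\mathsf N\ge1\}$. Therefore
\[
\E_k\bigl[f(X_{t_{k+1}},S_{t_{k+1}})-f(\hat X,i)\bigr]=\E_kf(x,S_{t_{k+1}})-f(x,i)+O(h^{3/2}).
\]
Apply Dynkin's formula to $f(x,S_t)$. Freezing $(s,X_s,S_s)$ at $(t_k,x,i)$ in the rates and in $c$ costs a further $O(h^{3/2})$.
\end{proof}

\begin{theorem}\label{T-value}
If $t_k$ is the first grid point not less than $t$, then $\|V_k^h-V(t,\cdot)\|_\infty\le Ch^{1/4}$.
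\end{theorem}

\begin{proof}
The interval $[t,t_k]$ contributes $O(\sqrt h)$ to both arguments below, so assume $t=t_k$.

We first shake the coefficients as in \cite{Kr00}. Let $\tilde V_k$ be the value of the model in which the controller also chooses $|e|\le\varrho$, and $b,\sigma,m,c$ are evaluated at $x+e$. The induction of Lemma~\ref{L-reg} shows that $\tilde V_k$ is uniformly Lipschitz and that
\[
|\tilde V_k(x,i)-V_k^h(y,i)|\le C(|x-y|^2+\varrho^2)^{1/2}.
\]
Moreover $\tilde V_k(\cdot-e)\le\cT_k^\zeta[\tilde V_{k+1}(\cdot-e)]$. Averaging over $e$ against a mollifier gives uniformly Lipschitz functions $w_k$ with
\[
w_k\le\cT_k^\zeta w_{k+1}\ \text{ for all }\zeta,\qquad|w_k-V_k^h|\le C\varrho,\qquad|\nabla^2w_k|\le C/\varrho .
\]
If $\|Y\|_{L^2}\le Ch$, Taylor's formula gives
\[
\E w_{k+1}(x+\sigma W_h+Y)=\E w_{k+1}(x+\sigma W_h)+\nabla w_{k+1}(x)\cdot\E Y+O(h^{3/2}/\varrho).
\]
Hence the right side of \eqref{E-true}, with $f=w_{k+1}$, equals $h^{-1}\E_k\int\cT_k^{U_s}w_{k+1}(x,i)\,ds+O(h^{3/2}/\varrho)$. Summing over the steps with $\varrho=h^{1/4}$ gives $\cJ_T^U\ge V_k^h-Ch^{1/4}$.

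For the converse we use a guide, as in \cite{KS}. Let $v^h$ be Euler-optimal, $Y_k=x$, $u_l=v_l^h(Y_l,S_{t_l})$ and
\[
Y_{l+1}=Y_l+hb(t_l,Y_l,S_{t_l},u_l)+\sigma(Y_l,S_{t_l})(W_{t_{l+1}}-W_{t_l}).
\]
Hold $u_l$ in \eqref{E-sde}. The regime changes within a step with probability $O(h)$, so Gronwall's lemma gives $\E|X_{t_l}-Y_l|^2\le Ch$. The proof of Lemma~\ref{L-step} gives
\[
\E_l\Bigl[\int_{t_l}^{t_{l+1}}c\,ds+V_{l+1}^h(Y_{l+1},S_{t_{l+1}})\Bigr]=V_l^h(Y_l,S_{t_l})+O\bigl(h^{3/2}+h|X_{t_l}-Y_l|\bigr).
\]
Summation yields $V(t_k,\cdot)\le V_k^h+C\sqrt h$.
\end{proof}

The last control evaluates the policy at a simulated state driven by $W$. From now on the policy sees only the measured state.

\section{Loss of near optimality for curved noise}\label{S-fail}

\subsection{An explicit model}
The following model has unbounded coefficients, which makes an exact computation possible.

\begin{example}\label{Ex}
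Let $d=3$, $\bS=\{1,2\}$ and $\Act=[-1,1]$, with $m_{12}=1$ and $m_{21}=0$. In both regimes take
\[
\sigma_1=(1,0,x_2),\qquad\sigma_2=(0,1,x_1),\qquad b=(0,0,\zeta),
\]
and put $z=x_3-x_1x_2$. The costs are $c=2|z|$, $c_T=|z|$ in regime $1$, and $c=\frac45|\zeta|$, $c_T=-|z|$ in regime $2$. For $h<1/2$ and $|z(x)|+h<T$, every Euler-optimal policy satisfies
\begin{equation}\label{E-ex}
\cE(v^h;x,1)\ge\frac15\int_{|z(x)|+h}^T(T-s)e^{-s}\,ds .
\end{equation}
\end{example}

\begin{proof}
In the true system $dz=\zeta\,dt$. An Euler step sends $z$ to $z+h\zeta+h\xi$, where $-\xi$ is a product of two independent standard normal variables. The density of $\xi$ is even and strictly decreasing on $(0,\infty)$. Thus $\PP(|y+\xi|>s)$ is strictly increasing in $|y|$ for every $s>0$.

By induction, $V_k^h(\cdot,2)$ is an even $1$-Lipschitz function of $z$. For such a function $f$,
\begin{align*}
\E f(h\zeta+h\xi)-\E f(h\xi)&=\int_0^\infty f'(s)\bigl[\PP(h|\zeta+\xi|>s)-\PP(h|\xi|>s)\bigr]ds\\
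&\ge-h\bigl(\E|\zeta+\xi|-\E|\xi|\bigr)\ge-h|\zeta|\bigl(\sqrt2-2/\pi\bigr).
\end{align*}
The last step uses convexity in $\zeta$, $\E|1+\xi|\le\sqrt2$ and $\E|\xi|=2/\pi$. Since $\sqrt2-2/\pi<4/5$, the only optimal action at $z=0$ in regime $2$ is $0$.

Suppose that $V^h_{k+1}(\cdot,1)-2h|z|$ is a nondecreasing function of $|z|$, as it is at the terminal time. Then $(1-h)V^h_{k+1}(\cdot,1)+hV^h_{k+1}(\cdot,2)$ is strictly increasing in $|z|$, because $2h(1-h)>h$. So is its average against $h\xi$. The optimal action in regime $1$ therefore minimizes $|z+h\zeta|$, and the induction continues.

Consequently, in regime $1$ the true system reaches $z=0$ by time $|z(x)|+h$ and stays there. If the regime switches at a later time $s$, it remains at $z=0$ and pays nothing more. Using $\zeta=1$ after $s$ would instead cost $-(T-s)/5$. This proves \eqref{E-ex}.
\end{proof}

\subsection{General curved noise}
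The same trap can be built for every noise with a curved invariant hypersurface. No symmetry is available, and the data will be smooth.

\begin{theorem}\label{T-fail}
Let $\sigma$ satisfy \textup{(A1)}. Suppose that in some regime $i_0$ all the fields $\sigma_\alpha$ are tangent to a smooth piece of hypersurface $\Gamma$. Suppose also that some $M_{\alpha\beta}(x_0,i_0)$ is not tangent to $\Gamma$ at a point $x_0\in\Gamma$. Then there are data with $\Act=\{-1,0,1\}$, $m=0$, $c_T=0$, and $b,c$ of class $C^\infty$ with compact support in $x$, and there is $\delta>0$, such that every Euler family satisfies
\[
\liminf_{h\to0}\cE(v^h;x_0,i_0)\ge\delta .
\]
\end{theorem}

\begin{proof}
We omit the regime. The cost will contain a small parameter $\lambda\in(0,1)$, the price of waiting. Constants do not depend on $\lambda$ unless this is indicated, and $h$ is always small in terms of $\lambda$.

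\medskip\noindent
\textbf{Step 1. The drift.}
Choose $\phi\in C_c^\infty(\Rd)$ and an open ball $O$ centered at $x_0$ such that, near $\bar O$, we have $\nabla\phi\ne0$, $\Gamma=\{\phi=0\}$ and $\sigma_\alpha\cdot\nabla\phi=A_\alpha\phi$ with smooth $A_\alpha$. Let $H=\sigma\tr\nabla^2\phi\,\sigma$. Differentiating the last identity along the noise fields gives $H_{\alpha\beta}=-\nabla\phi\cdot M_{\alpha\beta}$ on $\Gamma$. Hence $H(x_0)\ne0$.

On $O$ define
\[
b(x,\zeta)=\bigl(\zeta-\tfrac12\Tr H\bigr)\nabla\phi/|\nabla\phi|^2,
\]
and extend it smoothly with compact support. The generator $\cL_\zeta=b\cdot\nabla+\frac12\Tr(\sigma\sigma\tr\nabla^2)$ satisfies $\cL_\zeta\phi=\zeta$ on $O$.

Let $\xi=W_h/\sqrt h$ and $\Xi(x)=\frac12(\xi\tr H(x)\xi-\Tr H(x))$. For $x\in O$ and any fixed real $\zeta$, the Euler step $\bar X=x+hb(x,\zeta)+\sigma(x)W_h$ satisfies
\begin{equation}\label{E-phi}
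\phi(\bar X)-\phi(x)=h\zeta+h\Xi(x)+\sqrt h\,\phi(x)A(x)\cdot\xi+O\bigl(h^{3/2}(1+|\xi|^3)\bigr).
\end{equation}
For $|\zeta|\le1$, a second-order expansion also gives
\begin{equation}\label{E-phi2}
|\phi(\bar X)-\phi(x)|\le C_0\bigl(\phi(x)^2+h(1+|\xi|^2)\bigr).
\end{equation}
Shrink $O$ so that $C_0|\phi|\le1/4$ and $H$ is bounded away from zero on $O$.

\medskip\noindent
\textbf{Step 2. The cost.}
Take $\varrho$ smaller than $T$ and than the radius of $O$, and let $\chi=\varrho^2-t^2-|x-x_0|^2$. Put $\kappa=e^{-1/\chi}$ where $\chi>0$, and $\kappa=0$ elsewhere. On $\cN=\{\chi\ge\varrho^2/2\}$ we have $\kappa\ge\kappa_0>0$. For $\psi=\kappa\phi$,
\[
(\partial_t+\cL_\zeta)\psi=\kappa\zeta+\phi g_\zeta,\qquad g_\zeta=(\partial_t+\cL_\zeta)\kappa+\sum_\alpha A_\alpha\sigma_\alpha\cdot\nabla\kappa .
\]
The derivatives of $\kappa$ of order at most two, and hence $g_\zeta$, are bounded by $C\kappa\chi^{-4}\le C\sqrt\kappa$.

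Let $\Pi(s)=\exp(-s^{-1/8})$ for $s>0$, and $\Pi(s)=0$ otherwise. For every $\eta>0$,
\[
|\phi g_\zeta|\le\eta\kappa+C_\eta\Pi(|\phi|).
\]
Indeed, either $C|\phi|\chi^{-4}\le\eta$, or $\chi^4<C|\phi|/\eta$. In the second case $\sqrt\kappa\le\exp(-c_\eta|\phi|^{-1/4})$. Choose $C_*$ and $C_\lambda$ such that
\[
|\phi g_{\pm1}|\le\tfrac12\kappa+\tfrac12C_*\Pi(|\phi|),\qquad|\phi g_0|\le\tfrac\lambda2\kappa+C_\lambda\Pi(|\phi|),
\]
and define the smooth costs
\[
c(t,x,\pm1)=\kappa\pm\phi g_{\pm1}+C_*\Pi(\mp\phi),\qquad c(t,x,0)=\lambda\kappa+C_\lambda\Pi(|\phi|).
\]

For $\ell>0$ let $F_\ell(s)=\ell\log(2\cosh(s/\ell))$ and $p=F_\ell'(\phi)=\tanh(\phi/\ell)$. Then
\[
F_\ell''(\phi)=(1-p^2)/\ell,\qquad F_\ell(\phi)=p\phi+\ell\mathsf s,\qquad0\le\mathsf s\le C\sqrt{1-p^2}.
\]
We claim that, for all three actions,
\begin{equation}\label{E-alg}
p(\kappa\zeta+\phi g_\zeta)+\tfrac\lambda4\kappa(1-p^2)\le c(t,x,\zeta)+C\ell^2 .
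\end{equation}
This is clear for $\zeta=0$. For $\zeta=1$,
\[
c-p(\kappa+\phi g_1)\ge\tfrac12(1-p)\kappa+C_*\bigl[\Pi(-\phi)-\tfrac12(1-p)\Pi(|\phi|)\bigr].
\]
The bracket is nonnegative if $\phi\le0$. If $\phi>0$, it is at least $-C\phi^2e^{-2\phi/\ell}\ge-C\ell^2$. Since $1-p^2\le2(1-p)$, the claim follows. The case $\zeta=-1$ is symmetric.

\medskip\noindent
\textbf{Step 3. Bounds for the discrete value.}
We show that, with $L=C_2/\lambda$ and suitable $C_1,C_2$,
\begin{equation}\label{E-two}
-\kappa(t_k,x)F_{Lh}(\phi(x))-C_1h\le V_k^h(x)\le-|\psi(t_k,x)|+C_1h .
\end{equation}
Both bounds hold for $k=K$. Let a subscript $+$ denote evaluation at $(t_{k+1},\bar X)$. Since $\psi$ is smooth,
\[
\E\psi_+-\psi=h(\kappa\zeta+\phi g_\zeta)+O(h^2).
\]
Choose $\zeta=\pm1$ with $\zeta\phi\ge0$. Then $hc-\E|\psi_+|\le hc-\zeta\E\psi_+=-|\psi|+O(h^2)$, and the upper bound follows by induction.

For the lower bound take $\ell=Lh$ and any action. Put $\Upsilon=F_\ell(\phi_+)-F_\ell(\phi)-p(\phi_+-\phi)\ge0$. Then
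\begin{equation}\label{E-split}
\E[\kappa_+F_\ell(\phi_+)]-\kappa F_\ell(\phi)=p\,\E[\psi_+-\psi]+\ell\mathsf s\,\E[\kappa_+-\kappa]+\E[\kappa_+\Upsilon].
\end{equation}
Since $|\E\kappa_+-\kappa|\le C(h\sqrt\kappa+h^2)$, Young's inequality bounds the second term by $\frac\lambda8h\kappa(1-p^2)+h^2$.

If $x\notin O$, the third term is $O(h^2)$, because $\kappa_+=0$ outside an event of that probability. Let $x\in O$. From $|(\log F_\ell'')'|\le2/\ell$ we get
\[
\Upsilon\le\frac{1-p^2}{2\ell}\,e^{2|\phi_+-\phi|/\ell}(\phi_+-\phi)^2 .
\]
Take $L$ larger than a fixed constant, so that the Gaussian moments below are finite. If $|\phi|\le\sqrt h$, then \eqref{E-phi2} gives $\|\Upsilon\|_{L^2}\le C(1-p^2)h/L$. If $|\phi|>\sqrt h$, use \eqref{E-phi2}, $C_0|\phi|\le1/4$ and $1-p^2\le4e^{-2|\phi|/\ell}$ to get
\[
\|\Upsilon\|_{L^2}\le C\ell^{-1}e^{-1/(L\sqrt h)}\le h^2 .
\]
The first derivatives of $\kappa$ are $O(\sqrt\kappa)$, so $\|\kappa_+\|_{L^2}\le C(\kappa+h)$. For $C_2$ large, the third term is therefore at most $\frac\lambda8h\kappa(1-p^2)+Ch^2$.

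By \eqref{E-alg}, the right side of \eqref{E-split} is at most $hc+Ch^2$. The lower bound follows by induction.

\medskip\noindent
\textbf{Step 4. The gain from waiting.}
Suppose that $h\to0$, $(t_k,x_h)\to(t,x)\in\cN$ and $\phi(x_h)/h\to z\in\RR$. We claim that, for small $\lambda$,
\begin{equation}\label{E-gain}
\limsup h^{-1}V_k^h(x_h)\le-c_1/\lambda+C_1,
\end{equation}
where $c_1>0$ does not depend on $z$ or $(t,x)$.

Use the action $0$ for $q$ steps, and then apply the upper bound in \eqref{E-two}. The running cost divided by $h$ tends to $q\lambda\kappa(t,x)$. By \eqref{E-phi}, the final value of $\phi/h$ converges in law to $z+\Sigma_q$, where $\Sigma_q$ is a sum of $q$ independent copies of $\Xi(x)$. This sum is centered, its variance is comparable to $q$, and its fourth moment is $O(q^2)$. Hence
\[
\E|z+\Sigma_q|\ge\tfrac12\E|\Sigma_q|\ge c_0\sqrt q .
\]
By Fatou's lemma the limit superior is at most $\kappa(t,x)(q\lambda-c_0\sqrt q)+C_1$. Taking $q=\lfloor c_0^2/(4\lambda^2)\rfloor$ proves \eqref{E-gain}.

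\medskip\noindent
\textbf{Step 5. Waiting is forced.}
Keep the setting of Step 4, with $|z|\le1$, and write $\kappa=\kappa(t,x)$. For real $s$ let
\[
G_h(s)=h^{-1}\E V_{k+1}^h\bigl(x_h+hb(x_h,s)+\sigma(x_h)W_h\bigr).
\]
By Lemma~\ref{L-reg}, $G_h(s)-\Lambda_\lambda hs^2$ is concave for some $\Lambda_\lambda$. Since $V_{k+1}^h/h\le C_1$, Fatou's lemma, \eqref{E-phi} and \eqref{E-gain} give
\[
\limsup G_h(0)\le-c_1/\lambda+C_1 .
\]
For $|s|=L\log L$, use \eqref{E-two}, \eqref{E-phi} and $F_L(u)\le|u|+Le^{-2|u|/L}$ to obtain
\[
\liminf G_h(s)\ge-\kappa\,\E F_L(z+s+\Xi(x))-C_1\ge-\kappa|s|-C .
\]
Concavity now yields, for $\zeta=\pm1$,
\[
\liminf\bigl(G_h(\zeta)-G_h(0)\bigr)\ge-\kappa+\frac{c_1/\lambda-C}{L\log L}.
\]
Also $c(t_k,x_h,\zeta)-c(t_k,x_h,0)\to(1-\lambda)\kappa$, and $\kappa\le1$. Therefore
\[
\liminf r_k^h(x_h,\pm1)\ge\frac{c_1/\lambda-C}{L\log L}-\lambda .
\]
The fraction is of order $1/\log(1/\lambda)$. We fix $\lambda$ so small that the right side is positive.

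By compactness, every Euler family satisfies, for all small $h$,
\begin{equation}\label{E-wait}
v_k^h(x)=0\qquad\text{whenever }(t_k,x)\in\cN\text{ and }|\phi(x)|\le h .
\end{equation}

\medskip\noindent
\textbf{Step 6. The loss.}
Start the true system at $x_0$, and let $\tau$ be the time at which $(t,X_t)$ leaves the interior of $\cN$. Under the action $0$ we have $d\phi(X)=\phi(X)A(X)\cdot dW$ in $O$. By \eqref{E-wait} and induction over the steps, the action is $0$ and $\phi(X)=0$ up to time $\tau$. In particular, the law of $\tau$ does not depend on $h$, and $\E\tau>0$. The expected cost up to $\tau$ is at least $\lambda\kappa_0\E\tau$.

Since $\phi^2F_\ell''(\phi)\le C\ell$, inequality \eqref{E-alg} gives, for $\ell\le1$,
\[
(\partial_t+\cL_\zeta)[\kappa F_\ell(\phi)]=p(\kappa\zeta+\phi g_\zeta)+O(\ell)\le c+C\ell .
\]
Apply It\^o's formula on $[\tau,T]$ and let $\ell\to0$. This shows that the expected cost after $\tau$ is nonnegative. Finally, $V(0,x_0)\le0$ by \eqref{E-two} and Theorem~\ref{T-value}. The theorem follows with $\delta=\lambda\kappa_0\E\tau$.
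\end{proof}

\begin{remark}
Add time as a state coordinate and add a constant to $c$. The resulting autonomous model satisfies conditions (B1)--(B2) of \cite{PR}. Nondegeneracy therefore cannot simply be dropped from the near optimality statements of that paper.
\end{remark}

\section{Near optimality for flat noise}\label{S-flat}

\subsection{Differentiability along first brackets}
By Lemma~\ref{L-reg} and Theorem~\ref{T-value}, under (A2) the function $V$ is Lipschitz in $(t,x)$ and semiconcave in $x$. We show that its kinks are orthogonal to $\fL_2$. Over a time $\eps$, both the drift and the L\'evy areas move the state by order $\eps$. The same critical balance appears for fractional diffusion in \cite{Sil}.

\begin{theorem}\label{T-reg}
Assume \textup{(A2)}. For all $(t,x,i)$ and $Y\in\fL_2(x,i)$, the number $p\cdot Y$ is the same for all $p\in\partial^+_xV(t,x,i)$.
\end{theorem}

\begin{proof}
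Assume $t<T$, since $c_T$ is differentiable. Omit $i$ and write $\sigma=\sigma(x)$. Take $\eps=T/q$ and $h=T/q^8$, with integers $q\to\infty$. Then $\eps$ is a multiple of $h$, and the error in Theorem~\ref{T-value} is $O(\eps^2)$. Let $t_k$ be the first grid point not less than $t$.

Let $|z-x|=O(\eps)$. Run the Euler chain from $(t_k,z)$ for time $\eps$, with the regime frozen at $i$ and with Euler-optimal actions. Run a second chain from $(t_k,x)$ with the same actions and the same noise. The It\^o--Taylor expansion shows that the endpoints are within $O(\eps^{3/2})$ in $L^2$ of $z+Z$ and $x+Z$, where
\[
Z=\mathsf b+\sigma W_\eps+R_\eps(x),\qquad|\mathsf b|\le\eps\|b\|_\infty .
\]
Here $\mathsf b$ is the sum of the drift increments, evaluated at $x$. Iterate \eqref{E-euler} along both chains. The terms $\cG$ differ by $O(\eps)$ in mean, so
\begin{equation}\label{E-sub}
V(t,x)-V(t,z)\le\E\bigl[V(t+\eps,x+Z)-V(t+\eps,z+Z)\bigr]+O(\eps^{3/2}).
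\end{equation}
The second chain alone, with $z=x$, gives $V(t,x)\le\E V(t,x+\sigma W_\eps)+C\eps$.

Let $p\in\partial_x^+V(t,x)$. The function
\[
w\mapsto V(t,x)+\sqrt\eps\,p\cdot\sigma w+\Lambda\eps|\sigma w|^2-V(t,x+\sqrt\eps\,\sigma w)
\]
is convex and nonnegative, and its standard Gaussian mean is at most $C\eps$. A convex function is bounded by its averages over balls, so this one is at most $C\eps$ for $|w|\le1$. Thus
\begin{equation}\label{E-L1}
|V(t,x+\sigma w)-V(t,x)-p\cdot\sigma w|\le C\eps\qquad\text{for }|w|\le\sqrt\eps .
\end{equation}
Comparing two choices of $p$ proves the assertion for $Y\in\fL_1$.

Now let $Y=[\sigma_\alpha,\sigma_\beta](x)$ with $\alpha<\beta$. Let $a^+$ and $a^-$ be the maximum and minimum of $p\cdot Y$ over $\partial_x^+V(t,x)$. Fix $A\ge1$, take $z=x-A\eps Y$, and put
\[
Q_\eps=\frac{V(t+\eps,x+Z)-V(t+\eps,z+Z)}{A\eps}.
\]
The left side of \eqref{E-sub}, divided by $A\eps$, tends to $a^+$. Hence $\liminf\E Q_\eps\ge a^+$. On the other hand, $Q_\eps\le p_\eps\cdot Y+CA\eps$ for any $p_\eps\in\partial^+_xV(t+\eps,z+Z)$. Therefore $(Q_\eps-a^+)^+\to0$ in probability. Since $Q_\eps$ is bounded, it follows that $Q_\eps\to a^+$ in probability.

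In terms of the L\'evy areas $\mathsf A_{\mu\nu}=\frac12\int_0^\eps(W^\mu dW^\nu-W^\nu dW^\mu)$,
\[
R_\eps=\tfrac12\sum_{\mu,\nu}M_{\mu\nu}(W^\mu_\eps W^\nu_\eps-\delta_{\mu\nu}\eps)+\sum_{\mu<\nu}[\sigma_\mu,\sigma_\nu]\,\mathsf A_{\mu\nu}.
\]
The endpoint and the areas of a Wiener process have a joint law of full support \cite{SV}. Consider the event that $|W_\eps|\le\sqrt\eps$, $|\mathsf A_{\alpha\beta}-A\eps|\le\eps$, and all other areas are at most $\eps$ in absolute value. By scaling, its probability is positive and independent of $\eps$. On this event, $|Z-\sigma W_\eps-A\eps Y|\le C\eps$ with $C$ independent of $A$.

Choose $p$ with $p\cdot Y=a^-$. On the same event, semiconcavity and \eqref{E-L1} give
\begin{align*}
V(t+\eps,x+Z)&\le V(t,x)+p\cdot\sigma W_\eps+a^-A\eps+C\eps+CA^2\eps^2,\\
V(t+\eps,z+Z)&\ge V(t,x)+p\cdot\sigma W_\eps-C\eps .
\end{align*}
Hence $a^+\le a^-+C/A$. Letting $A\to\infty$ completes the proof.
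\end{proof}

\subsection{Asymptotic optimality}
With $\bar X=x+hb(t_k,x,i,\zeta)+\sigma(x,i)W_h$, define the one-step defect
\[
D_k^h(x,i,\zeta)=h^{-1}\E\bigl[V_{k+1}^h(\bar X+R_h(x,i),i)-V_{k+1}^h(\bar X,i)\bigr].
\]
It is uniformly bounded, by Lemma~\ref{L-reg}.

\begin{lemma}\label{L-defect}
Let $h\to0$, $t_k\to t<T$ and $x_h\to x$, and let the actions $\zeta_h$ be arbitrary. Suppose that all $M_{\alpha\beta}(x,i)$ lie in $\fL_1(x,i)$, or that \textup{(A2)} holds and they all lie in $\fL_2(x,i)$. Then $\limsup D_k^h(x_h,i,\zeta_h)\le0$.
\end{lemma}

\begin{proof}
Omit $i$. In the second case choose measurably $p_h\in\partial^+V_{k+1}^h(\bar X)$. Then
\[
D_k^h\le h^{-1}\E[p_h\cdot R_h(x_h)]+Ch .
\]
By Theorems~\ref{T-value} and \ref{T-reg}, each $p_h\cdot M_{\alpha\beta}(x_h)$ converges boundedly in probability to a constant. The iterated integrals in $R_h$ are centered and $O(h)$ in $L^2$, so the right side tends to zero.

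In the first case put $\sigma_h=\sigma(x_h)$, $y_h=x_h+hb(t_k,x_h,\zeta_h)$ and
\[
\varphi_h(w)=h^{-1/2}\bigl[V_{k+1}^h(y_h+\sqrt h\,\sigma_hw)-V_{k+1}^h(y_h)\bigr],\qquad w\in\RR^n .
\]
These functions are uniformly Lipschitz. Passing to a subsequence, we may assume that $\varphi_h\to\varphi$ locally uniformly. For fixed $q$, iteration of \eqref{E-euler} gives
\[
V_{k+1}^h(z)=\E V^h_{k+1+q}(z+\sigma_hW_{qh})+O_q\bigl(h+\sqrt h\,|z-x_h|\bigr).
\]
So $\varphi$ is a limit of Gaussian averages, with variance $q$, of $C$-Lipschitz functions. Hence $|\nabla^2\varphi|\le C/\sqrt q$ for every $q$, and $\varphi$ is linear.

Write $M_{\alpha\beta}(x)=\sigma(x)\gamma_{\alpha\beta}$ and $\Theta=\sum\gamma_{\alpha\beta}\int_0^1W^\alpha dW^\beta$. By Brownian scaling,
\[
D_k^h=h^{-1/2}\,\E\bigl[\varphi_h(W_1+\sqrt h\,\Theta)-\varphi_h(W_1)\bigr]+o(1).
\]
Given the bridge $(W_s-sW_1)_{s\le1}$, the vector $\Theta$ is a polynomial $\Theta(w)$ in $w=W_1$. For $\rho\in C_c^\infty(\RR^n)$, the change of variables $w\mapsto w+\sqrt h\,\Theta(w)$ gives
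\[
h^{-1/2}\int\rho\,\bigl[\varphi_h(w+\sqrt h\,\Theta)-\varphi_h(w)\bigr]dw\longrightarrow-\int\varphi\operatorname{div}(\rho\Theta)\,dw=\nabla\varphi\cdot\int\rho\,\Theta\,dw .
\]
The difference quotient is bounded by $C|\Theta|$. We may therefore replace $\rho$ by the Gaussian density and average over the bridge. This gives $D_k^h\to\nabla\varphi\cdot\E\Theta=0$.
\end{proof}

\begin{theorem}\label{T-suff}
Every Euler family is asymptotically optimal in each of the following cases.
\begin{enumerate}
\item[(a)] In each regime, all $M_{\alpha\beta}$ lie in $\fL_1$ outside a thin set.
\item[(b)] Condition \textup{(A2)} holds and, in each regime, all $M_{\alpha\beta}$ lie in $\fL_2$ outside a thin set.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{L-step} and summation over the steps give
\[
\cJ_T^{v^h}(0,x,i)-V_0^h(x,i)=h\,\E\sum_{k<K}(r_k^h+D_k^h)\bigl(X_{t_k},S_{t_k},v_k^h(X_{t_k},S_{t_k})\bigr)+O(\sqrt h).
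\]
For initial points in a compact set, the variables $\sup_t|X_t|$ are tight. The residuals therefore contribute $o(1)$. By Theorem~\ref{T-value}, it remains to bound the defects.

Fix $\eta>0$ and a compact set $\cK$ that $X$ leaves with probability at most $\eta$. Let $F_j$ consist of the limits of points $x_h\in\cK$ along sequences with $h\to0$, $t_k\le T-\eta$ and $\liminf D_k^h(x_h,j,\zeta_h)\ge\eta$. This set is compact. By Lemma~\ref{L-defect}, it is thin in regime $j$.

Given $\delta>0$, for small $h$ we have $D_k^h(x,j,\zeta)\le2\eta$ whenever $t_k\le T-\eta$, $x\in\cK$ and $\dist(x,F_j)>\delta$. Suppose instead that $S_{t_k}=j$ and $\dist(X_{t_k},F_j)\le\delta$. Then, with conditional probability at least $1/2$, the process stays in regime $j$ and within $2\delta$ of $F_j$ for the whole step. The defects thus contribute at most
\[
C\eta+C\sum_j\E\int_0^T\mathbf 1\{S_t=j,\ \dist(X_t,F_j)\le2\delta\}\,dt .
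\]
Let $\delta\to0$, using Lemma~\ref{L-occ}, and then let $\eta\to0$.
\end{proof}

Case (a) contains nondegenerate noise and additive noise. We can now state the main result.

\begin{theorem}\label{T-crit}
Let $\sigma$ satisfy \textup{(A1)}. Suppose that in each regime one of the following holds.
\begin{enumerate}
\item[(i)] $n=1$.
\item[(ii)] $d=2$ and $\sigma$ is real analytic.
\item[(iii)] The dimension of $\fL_\infty$ is locally constant on $\{\sigma\ne0\}$, and $\fL_2=\fL_\infty$ outside a thin set.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[(1)] The noise is flat.
\item[(2)] For all data satisfying \textup{(A2)}, every Euler family is asymptotically optimal.
\item[(3)] For all data satisfying \textup{(A2)}, some Euler family is asymptotically optimal.
\end{enumerate}
If $\fL_1=\fL_\infty$ outside a thin set in each regime, as is the case under \textup{(i)} and \textup{(ii)}, then \textup{(A2)} may be replaced by \textup{(A1)} in \textup{(2)} and \textup{(3)}.
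\end{theorem}

\begin{proof}
Under (i) we have $\fL_1=\fL_\infty$, so (iii) holds as well.

Under (ii), Nagano's theorem \cite{Nag} says that each orbit of the noise fields is an immersed submanifold with tangent spaces $\fL_\infty$. Suppose that $\fL_1(x)\ne\fL_\infty(x)$. Then $\sigma(x)$ has rank one and the orbit of $x$ is open. Some $2\times2$ minor $f$ of $\sigma$ does not vanish identically near $x$, since otherwise $\fL_1=\fL_\infty$ there. If all iterated derivatives of $f$ along the noise fields vanished at $x$, analyticity would propagate this along the flows, and $f$ would vanish on the orbit. A shortest nonvanishing derivative therefore gives a function $g$, from a countable family, with $g(x)=0$ and $\sigma\tr\nabla g(x)\ne0$. So $\{\fL_1\ne\fL_\infty\}$ is thin.

Theorem~\ref{T-suff} now shows that (1) implies (2), also for Lipschitz data in the stated cases. Clearly (2) implies (3).

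Suppose that $M_{\alpha\beta}(x_0,i_0)\notin\fL_\infty(x_0,i_0)$. Then $\sigma(x_0,i_0)\ne0$. Under (ii), the orbit of $x_0$ is a curve, and we take a piece of it as $\Gamma$. Under (iii), the Frobenius theorem gives a local first integral $\phi$ of the noise fields with $\nabla\phi\cdot M_{\alpha\beta}\ne0$ at $x_0$, and we take its level set. In both cases Theorem~\ref{T-fail} contradicts (3).
\end{proof}

\section{Application: Near optimality of dithered policies}\label{S-dither}

We now keep the policy and perturb its input. The use of an auxiliary signal, called dither, to smooth a discontinuous controller is classical \cite{ZS}. Here its purpose is to supply more spread than the scheme has invented.

Let $B$ be a $d$-dimensional Wiener process independent of $W$ and $\mathcal P$. For $h^{3/8}\le\eps\le1$ put $\theta=\eps^{-2/3}$ and
\[
e_0=0,\qquad e_{k+1}=(1-\theta h)e_k+\eps(B_{t_{k+1}}-B_{t_k}),\qquad Y_k=X_{t_k}+e_k .
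\]
Then $\theta h\le1$ and $\E|e_k|^2\le d\eps^2/\theta=d\eps^{8/3}$. The \emph{dithered policy} holds the action $v_k^h(Y_k,S_{t_k})$ on $(t_k,t_{k+1}]$. Its loss is denoted by $\cE_\eps(v^h;x,i)$. In this section $v_k^h$ may be randomized. The action is then drawn at $t_k$ and held, and $r_k^h(x,i)$ is its mean residual.

\subsection{An error bound}

\begin{theorem}\label{T-dither}
Assume \textup{(A2)}. For every policy $v^h$ and every $(x,i)$,
\begin{equation}\label{E-dither}
\cE_\eps(v^h;x,i)\le C\eps^{2/3}+h\,\E\sum_{k<K}r_k^h(Y_k,S_{t_k}).
\end{equation}
In particular, with $\eps=h^{3/8}$, an Euler-optimal policy loses at most $Ch^{1/4}$, and the dithered loss of every Euler family tends to zero uniformly on compact sets.
\end{theorem}

\begin{proof}
Condition on the past and on the action $\zeta$ chosen at $t_k$. Write $x,i,e$ for $X_{t_k},S_{t_k},e_k$, and put
\[
y=x+e,\quad y_0=y+hb(t_k,y,i,\zeta),\quad\bar\sigma=\sigma(y,i),\quad f=V^h_{k+1}(\cdot,i),\quad\varrho=|e|+\sqrt h .
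\]
Let $\hat\sigma_s$ be the matrix with columns $\sigma_\beta(x,i)+\sum_\alpha M_{\alpha\beta}(x,i)W_s^\alpha$, and let $Z_s=\int_0^s\hat\sigma\,dW+\eps B_s$. For $s\le h$, the $L^4$ norms of $\hat\sigma_s$ and $\hat\sigma_s-\bar\sigma$ are at most $C$ and $C\varrho$.

Apply \eqref{E-true} to the function $(z,j)\mapsto\E V_{k+1}^h(z+(1-\theta h)e+\eps B_h,j)$, and compare with \eqref{E-euler} at $y$. This gives
\begin{multline}\label{E-d1}
\E_k\Bigl[\int_{t_k}^{t_{k+1}}c\,ds+V_{k+1}^h(Y_{k+1},S_{t_{k+1}})\Bigr]-\cT_k^\zeta V_{k+1}^h(y,i)\\
\le\E f(y_0+Z_h)-\E f(y_0+\bar\sigma W_h)+Ch\bigl(\theta|e|+\sqrt h\bigr).
\end{multline}
We estimate the difference on the right by a convex comparison, in the spirit of \cite{Haj}.

The function $g(z)=\Lambda|z|^2-f(y_0+z)$ is convex. By \eqref{E-euler} and Lemma~\ref{L-reg}, we have $f(z)\le\E f(z+\sigma(z,i)W_h)+Ch$ for all $z$. Since $\sigma$ and $f$ are Lipschitz,
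\begin{equation}\label{E-d2}
\E g(z+\bar\sigma W_h)-g(z)\le C\bigl(h+\sqrt h\,|z|\bigr).
\end{equation}
Mollification at scales below $\sqrt h$ preserves convexity and \eqref{E-d2}, so we may assume that $g$ is smooth.

The function $\varphi_z(a)=\E g(z+a\bar\sigma W_h)$ is convex in $a$. By \eqref{E-d2}, $\varphi_z(\sqrt2)-\varphi_z(1)\le C(h+\sqrt h|z|)$. Hence $\varphi_z'\le C(h+\sqrt h|z|)$ on $[0,1]$. The function $u(s,z)=\varphi_z\bigl(\sqrt{(h-s)/h}\bigr)$ is convex in $z$, and
\[
\tfrac12\Tr(\bar\sigma\bar\sigma\tr\nabla^2u)=-\partial_su\le C\,\frac{\sqrt h+|z|}{\sqrt{h-s}} .
\]
Young's inequality gives the matrix inequality
\[
\hat\sigma_s\hat\sigma_s\tr+\eps^2I-\bar\sigma\bar\sigma\tr\ \ge\ -\eps^{-2}\|\hat\sigma_s-\bar\sigma\|^2\,\bar\sigma\bar\sigma\tr .
\]
Applying It\^o's formula to $u(s,Z_s)$, we obtain
\[
\E g(\bar\sigma W_h)-\E g(Z_h)\le\frac C{\eps^2}\,\E\int_0^h\|\hat\sigma_s-\bar\sigma\|^2\,\frac{\sqrt h+|Z_s|}{\sqrt{h-s}}\,ds\le\frac{Ch\varrho^2}{\eps^2}.
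\]
Also $\E|Z_h|^2-\E|\bar\sigma W_h|^2\le Ch(\varrho+\eps^2)$. The right side of \eqref{E-d1} is therefore at most
\[
Ch\bigl(\theta|e|+\sqrt h+\eps^2+(|e|^2+h)/\eps^2\bigr).
\]
Its expectation is at most $Ch\eps^{2/3}$, because $h\le\eps^{8/3}$.

Now sum over $k$, and use $|c_T(X_T,\cdot)-c_T(Y_K,\cdot)|\le C|e_K|$ together with Theorem~\ref{T-value}. This proves \eqref{E-dither}. The final assertions follow because the residuals are bounded and the $Y_k$ are tight.
\end{proof}

\subsection{Convergence in the Borkar topology}
The Hamiltonian
\[
\mathcal H(t,x,i,\zeta)=b\cdot\nabla V(t,x,i)+\sum_jm_{ij}V(t,x,j)+c
\]
is defined for almost every $(t,x)$. A relaxed Markov policy is a \emph{minimizing selector} if it is concentrated on the minimizers of $\mathcal H$ almost everywhere. Such policies exist by measurable selection.

\begin{theorem}\label{T-Borkar}
Assume \textup{(A2)}. Suppose that, along a sequence $h\to0$, the policies $v^h$ converge in the Borkar topology to a minimizing selector. Then, for every $\eps\in(0,1]$ and every compact $\cK$,
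\[
\limsup_{h\to0}\ \sup_{(x,i)\in\cK\times\bS}\cE_\eps(v^h;x,i)\le C\eps^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $V(t,\cdot,i)$ be differentiable at $x$, and let $t\in[t_k,t_{k+1})$. By \eqref{E-euler} and the convergence of supergradients,
\[
r_k^h(x,i,\zeta)\to\mathcal H(t,x,i,\zeta)-\min_\Act\mathcal H(t,x,i,\cdot)\qquad\text{uniformly in }\zeta .
\]
On compact sets, $\mathcal H$ is a finite sum of test functions for the Borkar topology. Fix a ball $O$ and put $f_h(t,x)=\mathbf 1_O(x)\sum_ir_k^h(x,i)$. It follows that the bounded functions $f_h$ tend to zero in $L^1$, and hence in $L^{d+1}$. By \eqref{E-dither} and tightness, it suffices to prove that $h\,\E\sum_{k\ge1}f_h(t_k,Y_k)\to0$.

Let $\tilde f_h$ be the convolution of $f_h$ in $x$ with the centered normal law of covariance $\eps^2hI$. Put $Y_k^-=Y_k-\eps(B_{t_k}-B_{t_{k-1}})$. Then $\E f_h(t_k,Y_k)=\E\tilde f_h(t_k,Y_k^-)$. The Cauchy--Schwarz inequality gives
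\[
\tilde f_h(t,y)\le C\tilde f_h(t,y')^{1/2}\exp\bigl(|y-y'|^2/(2\eps^2h)\bigr).
\]
Interpolate the dither by $d\hat e_t=-\theta e_k\,dt+\eps\,dB_t$, and put $\hat Y=X+\hat e$. On $[t_k,t_{k+1})$ we have $\E|\hat Y_t-Y_k^-|^2\le C_\eps h$. Hence, for every $A\ge1$,
\[
h\,\E\sum_{k\ge1}f_h(t_k,Y_k)\le C_\eps A^{-2}+Ce^{A^2/(2\eps^2)}\Bigl(\E\int_0^T\tilde f_h(t,\hat Y_t)\,dt\Bigr)^{1/2}.
\]
Krylov's estimate \cite[Chapter 2]{Kr80} bounds $\E\int_0^T|f(t,\hat Y_t)|\,dt$ by a constant times $\|f\|_{L^{d+1}}$, for It\^o processes with bounded coefficients and uniformly positive diffusion matrix. It applies to $\hat Y$ until $|\hat e|$ reaches a given level. The variables $\sup_t|\hat e_t|$ are tight uniformly in $h$, so the last integral tends to zero. Letting $A\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Piecewise constant and Lipschitz Markov policies are dense in the Borkar topology \cite{PY2,PY3}. Sampled on sufficiently fine time grids, they can therefore serve as the $v^h$ of Theorem~\ref{T-Borkar}. With dither and $C^2$ data, the passage from density to near optimality used in \cite{PR} is thus available for degenerate noise.
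\end{remark}

\section{Conclusion}\label{S-concl}

For degenerate regime-switching diffusions, convergence of the Euler--Maruyama values does not justify the computed feedback. Within the classes of Theorem~\ref{T-crit}, the feedback is near optimal for all data exactly when the noise is flat. For $C^2$ data, a vanishing dither restores near optimality whatever the geometry.

Two cases of the criterion remain open. We have not proved sufficiency when brackets of length three or more are needed to represent the $M_{\alpha\beta}$ on a set that is not thin. We have not proved necessity when the only curved orbits are singular ones of codimension at least two. We do not claim that the exponent $1/4$ is optimal. Controlled diffusion coefficients and infinite-horizon criteria are not treated.

\appendix
\section{}

\begin{lemma}\label{L-occ}
Let $F\subset\Rd$ be compact and thin in regime $j$. Then
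\[
\lim_{\delta\to0}\ \sup\ \E\int_0^T\mathbf 1\{S_t=j,\ \dist(X_t,F)\le\delta\}\,dt=0,
\]
where the supremum is over all initial states and admissible controls.
\end{lemma}

\begin{proof}
Consider all processes $dZ=\mathsf b_t\,dt+\sigma(Z,j)\,dW$ with $|\mathsf b_t|\le\|b\|_\infty$ and $\dist(Z_0,F)\le1$. Let $\omega(\delta)$ be the supremum of their expected times within distance $\delta$ of $F$ during $[0,T]$. For $\delta\le1$, each sojourn of $S$ in regime $j$ contributes at most $\omega(\delta)$ in conditional expectation. The expected number of sojourns is at most $1+CT$. So it suffices to show that $\omega(\delta)\to0$.

The triples $(Z,\int\mathsf b\,dt,W)$ are tight, and every weak limit solves an equation of the same form. The time spent in a closed set is an upper semicontinuous function of the path. If $\omega(\delta)$ did not tend to zero, some process $Z$ of this class would spend positive expected time in $F$. But for $f\in C^2(\Rd)$, the occupation time formula for the semimartingale $f(Z)$ gives
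\[
\int_0^T\mathbf 1\{f(Z_t)=0\}\,|\sigma(Z_t,j)\tr\nabla f(Z_t)|^2\,dt=0\qquad\text{a.s.}
\]
Thus $Z$ spends no time in a thin set, a contradiction.
\end{proof}

\end{document}
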